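# Self-Enforcing Mechanisms for Data Sharing in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy shaping stops free-riding by giving better models to agents who contribute more data. This seems to require a server that can tell real data from fabricated data. We show that the server need not look at an agent's contribution at all. For every Bayesian learning problem on a finite domain, pooled data can be encoded in a message that is almost useless to an agent with noticeably fewer than $m$ genuine points, and almost as good as the pool to an agent with $m$. This yields a mechanism with an exact truthful Nash equilibrium under arbitrary fabrication, using no payments and no trusted data. Suppose that each point carries boundedly many bits about the unknown distribution, as a label does. In a large federation, an agent who could be made to contribute $\bar m$ points under perfect verification then still contributes $\bar m-\tilde O(\sqrt{\bar m}/g)$, where $g$ is her accuracy gain from collaboration. We prove that this loss is optimal in the worst case, up to logarithms, even among mechanisms that inspect every submission.

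## 1 Introduction

One agent's data is normally a *substitute* for another's. The more an agent expects to receive from a federation, the less she wants to collect. Karimireddy, Guo and Jordan (2022) showed that this can erase the whole benefit of federated learning. Their remedy, *accuracy shaping*, ties the quality of an agent's model to the size of her contribution. It collects as much data as voluntary participation allows.

The remedy depends on counting genuine data points. An agent can inflate the count with duplicates, noise or the output of a generative model. Karimireddy et al. name this as a limitation and suggest that data verification must be added to the mechanism. Later work has accordingly tested each submission against the others.

There is another possibility. The server chooses how the pooled data is encoded, and an encoding can be a *complement* to the agent's own data. This leads to our main question:

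> *Can the maximal amount of data be collected, for an arbitrary learning problem, by a server that never evaluates anyone's contribution?*

**Motivating example.** A group of hospitals wants to estimate many complication rates. Suppose that the coordinator sends a hospital only the trailing digits of the other hospitals' pooled estimates. A hospital whose own study determines the leading digits recovers the estimates in full. A hospital that invented its records cannot, and nobody has had to detect the invention. A general learning problem has no evident leading digits, and its difficulty may itself be unknown. We show that a suitable encoding exists nonetheless.

### 1.1 Contribution and summary of results

- We construct a *lock*: a message that gives the benefit of a dataset or trained model only to holders of about $m$ fresh points (Theorem 3.2). It requires no parametric model and no assumption on the learning curve. It rests on a sharp-threshold inequality for Bayesian code lengths that holds under every prior (Lemma 3.1).
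- By stacking locks, we approximate any schedule that awards more extra data for larger contributions with a single message. The message depends on neither the agent's submission nor her cost (Theorem 3.3).
- We obtain exact truthful equilibria that, in large federations, fall short of the perfectly verified optimum by $\tilde O(\sqrt{(1+b)\bar m}/g)$ points per agent. Here $b$ bounds the information in one point (Theorem 4.1 and Corollary 4.2). For binary labels and the $\sqrt{k/m}$ learning curve used by Karimireddy et al., this is a $1-\tilde O(k^{-1/2})$ fraction of the optimum.
- We show that every mechanism loses $\tilde\Omega(\sqrt{\bar m}/g)$ points per agent on a standard binary classification problem (Theorem 4.4).

### 1.2 Related Work

**Data sharing with fabrication.** Karimireddy et al. (2022) and Hakim et al. (2026) treat contributions as observable. Chen et al. (2023) allow arbitrary fabrication in normal mean estimation and come within a factor of two of the optimal social cost. Clinton et al. (2025a) extend that model to unequal costs. The closest result for general distributions is by Clinton et al. (2025b). They design a truthful two-sample statistic that rewards larger submissions, and apply it to data sharing without money. All three of these fabrication-resistant mechanisms score the agent's submission. We know of no earlier mechanism that approaches the data-maximizing optimum for general learning problems under fabrication.

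**Scoring and forging datasets.** The log-likelihood of held-out data is a truthful score in expectation (Chen et al., 2020; Zheng et al., 2024; Sim et al., 2026). We use the same quantity but need a high-probability comparison between sample sizes. Wu (2024) characterizes when monetary cutoff contracts are optimal for hidden sampling effort in location models. Axelrod et al. (2020, 2024) study how far a sample can be enlarged without detection. Our lower bound uses their idea of shuffling a synthetic point into a real sample.

**Complementary information.** Börgers et al. (2013) study when signals are complements. Cavounidis et al. (2025) design signals that are secret from outsiders but useful to a privately informed receiver. Hashing for a receiver with side information is due to Slepian and Wolf (1973), and underlies fuzzy extractors (Dodis et al., 2008). Probability-dependent hash lengths appear in Fuller et al. (2016), and hiding the length appears in Woodage et al. (2017). Deriving a sharp threshold from symmetry and an information budget is familiar from coding theory (Kudekar et al., 2017). What we add is a threshold in the *number of samples*, for a single instance of an arbitrary learning problem, and its use for incentives.

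## 2 Modeling Agents with Unverifiable Data

### 2.1 Learning problem

A parameter $\theta$ is drawn from a commonly known prior. Given $\theta$, all data points are i.i.d. from a distribution $P_\theta$ on a finite set $\mathcal Z$. A model $h$, chosen from a finite set, earns a score $f(h,z)\in[0,1]$ on a test point $z$. Logarithms are natural, and $Z^t=(Z_1,\dots,Z_t)$.

Call $S$ *side information* if it is independent of the agent's points $Z_1,Z_2,\dots$ given $\theta$. Her accuracy with $t$ points and side information $S$ is
$$a_S(t)=\max_{\hat h}\ \mathbb E\, f\big(\hat h(Z^t,S),Z_{t+1}\big).$$
We write $a(t)$ when there is no side information, and $a_\infty=\lim_t a(t)$. These functions are nondecreasing, but need not be concave.

Apart from $a$, our bounds depend on the problem only through
$$b=\log\sum_{z}\sup_\theta P_\theta(z).$$
Always $b\le\log|\mathcal Z|$. If the data consists of labels from $q$ classes on inputs drawn from a known distribution, then $b\le\log q$, however large the input space is.

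### 2.2 Interaction with the server

The server first publishes a mechanism. Each of $n$ agents then privately chooses a sample size $t_i$, pays $c_it_i$ with $c_i>0$, and observes her points. She submits any dataset she likes, which may depend on those points. The server sends her a private message. She chooses a model using the message and her real data, and her utility is her expected score minus $c_it_i$.

An agent is *truthful* if she submits exactly what she collected. A mechanism is *blind* if each agent's message depends only on the other agents' submissions and the server's randomness.

Working alone gives agent $i$ utility $u_i^*=\max_t\,(a(t)-c_it)$. She can always obtain this by ignoring the server. Hence any pure equilibrium with sample sizes $m_1,\dots,m_n$ satisfies
$$a(M)-c_im_i\ge u_i^*\quad\text{for all } i,\qquad M=\textstyle\sum_jm_j. \tag{1}$$
This holds even with perfect verification. The optimal mechanism of Karimireddy et al. (2022, Section 4) attains equality in their continuous model. In particular, no mechanism obtains more than
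$$\bar m_i=\lfloor (a_\infty-u_i^*)/c_i\rfloor \tag{2}$$
points from agent $i$.

## 3 Accuracy Shaping without Observing Contributions

For an integer $m\ge5$, define
$$s=\log(6m^5),\qquad \Lambda=64(b+s)s^2,\qquad \sigma=\sigma(m)=\sqrt{\Lambda m},\qquad \Gamma(d)=\sigma^2/d .$$
Thus $\sigma(m)=\tilde O(\sqrt{(1+b)m})$. We have not optimized constants.

### 3.1 Description of the lock

The server holds a *prize* $Y$ with values in a finite set $\mathcal Y$, such as a dataset or a trained model. The joint law of $(\theta,Y)$ is arbitrary. The server also holds a comparison sample $Z'^m$. Given $(\theta,Y)$, the comparison points and the agent's points are i.i.d. from $P_\theta$. Writing $p$ for probabilities under the joint law, define the code lengths
$$C_t=-\log p(Y\mid Z^t),\qquad C'_t=-\log p(Y\mid Z'^t).$$

An agent with $t$ points needs about $C_t$ further nats to identify $Y$. The server cannot see $C_t$, but it can compute $C_t'$. The following lemma says that a smaller sample rarely does much better than an independent larger one.

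**Lemma 3.1 (No overtaking).** *For all $0\le u<u'\le m$,*
$$\Pr\big[\,C'_{u'}>C_u+\Gamma(u'-u)\,\big]\le 4/m .$$
*The same holds with the two samples interchanged.*

The margin $\Gamma$ does not depend on the size of the prize or the dimension of $\theta$. When $u'-u$ is a constant fraction of $m$, it is only $\tilde O(1+b)$.

Fix integers $1\le v\le w\le m/5$. The lock is built in two steps.

1. Call the prize *informative* if $C'_{m-4w}-C'_{m-w}>3\Gamma(w)$. In that case set
$$\ell=\Big\lceil \min\{C'_{m-w}+\Gamma(w),\ C'_{m-v}+\Gamma(v)\}+s\Big\rceil . \tag{3}$$
Otherwise set $\ell=0$.
2. Draw independent uniform variables $\xi$ and $(\Phi(y))_{y\in\mathcal Y}$ on $[0,1)$. Send $W=(\Phi,V)$, where
$$V=\Phi(Y)+e^{-\ell}\xi \pmod 1 .$$

So the agent sees a random hash of the prize, at an undisclosed precision. If $\ell=0$, then $V$ is uniform and independent of $\Phi$. We call this law of $W$ *pure noise*.

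To open the lock with a key $z\in\mathcal Z^m$, compute the tags $U_y=(V-\Phi(y))\bmod 1$. Let $\mathrm{Dec}(W,z)=y$ if $y$ is the only element with $U_y<e^{-s}p(y\mid z)$. Otherwise, or if $z$ has probability zero, let $\mathrm{Dec}(W,z)=\bot$.

### 3.2 Analysis

**Theorem 3.2 (Locking).** *For every learning problem and every prize, the following hold.*

*(a) The pair $(Z^{m-5w},W)$ is within total variation distance $5/m$ of $Z^{m-5w}$ paired with independent pure noise. In particular, $a_W(t)\le a(t)+5/m$ for $t<m-5w$.*

*(b) For $t\le m-5v$, we have $a_W(t)\le a(m)+\sigma/v$.*

*(c) Using only $Z^m$ and $\mathrm{Dec}(W,Z^m)$, the agent can reach accuracy $a_Y(m-3w)-2\sigma/w$.*

Parts (a) and (b) hold against unlimited computation. If $Y$ consists of $N$ data points, then $a_Y(m-3w)=a(N+m-3w)$.

The two scales serve different purposes. A large $w$ keeps the honest agent's loss small, while still deterring agents who collect far too little. A small $v$ deters agents who collect slightly too little. Using both gives the optimal rate in Section 4.

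Locks can also be stacked to produce a whole accuracy curve.

**Theorem 3.3 (Self-enforcing accuracy shaping).** *Let $N:\mathbb N\to\mathbb N$ be nondecreasing, and let $A(t)=a(t+N(t))$ be the schedule that awards $N(t)$ extra points for contributing $t$. For integers $1\le w\le m/5$, there is a message $W$, computed from at most $N(m)+m^2/w$ points of other agents, such that*
$$a_W(t)\le A(t+w)+2\sigma/w\quad\text{for all }t\ge0,$$
$$a_W(t)\ge A(t-6w)-2\sigma/w\quad\text{for }6w\le t\le m .$$

**Remark 3.4 (Private costs).** The same message serves every cost type. Suppose that an agent with cost $c$ has a best response of at most $m-6w$ to the verified schedule $A$. If $\hat t$ is her best response to $W$, the two bounds show that $\hat t+w$ is a best response to $A$ up to $7cw+4\sigma/w$ in utility.

## 4 Data Maximization with Unverifiable Data

### 4.1 A nearly data-maximizing mechanism

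We now take the costs to be known. The server fixes targets $m_1,\dots,m_n$. For agent $i$, it gathers the first $m_j$ submitted points of each other agent $j$. It sets some aside as a comparison sample and locks the rest, with a threshold slightly above $m_i$.

**Theorem 4.1 (Data maximization without verification).** *Let $1\le\Delta_i\le m_i$ be integers, with $M=\sum_jm_j\ge2m_i$ for all $i$. Put $g_i=a(M-2m_i)-a(m_i+\Delta_i)$. Suppose that for every $i$,*
$$a(M-2m_i)-c_i(m_i+\Delta_i)\ge u_i^*\qquad\text{and}\qquad \Delta_i\,g_i\ge200\,\sigma(m_i+\Delta_i). \tag{4}$$
*Then there is a blind mechanism with a pure Nash equilibrium in which every agent $i$ is truthful, collects at least $m_i$ points, and has utility at least $u_i^*$. Given the others' strategies, all of her best responses collect at least $m_i$ points.*

*There is also a non-blind mechanism with the same guarantees and one more. When the others follow the equilibrium, any submission computed from at most $\max\{0,m_i-g_i/(2c_i)\}$ genuine points is answered with $\bot$ with probability at least $1-6/m_i$.*

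The first condition in (4) is the necessary condition (1), with $\Delta_i$ points to spare and $2m_i$ points removed from the pool. The second says how large $\Delta_i$ must be.

The blind mechanism gives a strict incentive to collect data and leaves the agent indifferent about what she submits. In the second mechanism, the server opens the lock with a key computed from the submission. An agent who holds real data but submits junk then loses the prize.

**Corollary 4.2 (Square-root loss).** *Let $\bar m_i$ be the ceiling (2). Suppose that $\bar g_i=a_\infty-a(\bar m_i)>0$ and that $\Delta_i=\lceil400\,\sigma(\bar m_i)/\bar g_i\rceil\le\bar m_i/3$. Put $m_i=\bar m_i-2\Delta_i$. Suppose the federation is large enough that, for all $i$,*
$$a_\infty-a(M-2m_i)\le\min\{\bar g_i/2,\ c_i\Delta_i\}.$$
*Then a blind mechanism has a truthful equilibrium in which each agent contributes at least*
$$\bar m_i-O\Big(\frac{\sqrt{\bar m_i\,(b+\log\bar m_i)}\ \log\bar m_i}{\bar g_i}\Big).$$

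When the costs come from a fixed finite set, the size condition holds for all large $n$.

**Example 4.3 (Generalization curves).** Take binary labels on a known input distribution, with $a_\infty-a(t)\asymp\min\{1,\sqrt{k/t}\}$ and a common cost $c\le1/k$. Then $\bar m\asymp k^{1/3}c^{-2/3}$ and $\bar g\asymp\sqrt{k/\bar m}$. For $k\gtrsim\log^3\bar m$ and $n\gtrsim k$, the blind mechanism collects a fraction
$$1-O\Big(\sqrt{\log^3(\bar m)/k}\Big)$$
of the verified optimum. Verification thus matters less as the learning problem becomes more complex.

### 4.2 The loss is unavoidable

**Theorem 4.4 (Price of unverifiable data).** *There is an absolute constant $\kappa>0$ with the following property. For all integers $m\ge2$ and $1\le k\le m/(9\log m)$, there are a binary classification problem with $b\le\log2$ and a cost $c$ such that*
$$\lfloor m/2\rfloor\le\bar m\le m,\qquad \bar g=a_\infty-a(\bar m)\asymp\sqrt{k/m}.$$
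*For every number of agents, every mechanism, and every pure or mixed equilibrium, an agent with cost $c$ collects at most*
$$\bar m+1-\frac{\kappa\sqrt{\bar m}}{\bar g\sqrt{\log m}}$$
*points. This remains true if the server knows $\theta$.*

For bounded $b$, the worst-case price of unverifiable data in a large federation is therefore $\tilde\Theta(\sqrt{\bar m}/\bar g)$ points per agent. Inspecting submissions can improve this rate by at most logarithmic factors.

## 5 Discussion

Accuracy shaping can be enforced by the encoding of the shared data, without measuring contributions. Agents then collect almost as much as they would under perfect verification.

The results are information-theoretic. The server needs the prior, the hash is a fully random function, and decoding may take exponential time. Efficient locks for particular model classes are a natural next step.

We keep the i.i.d. data and one-shot timing of Karimireddy et al., so agents cannot resume sampling after receiving their messages. We consider only unilateral deviations, and we do not exclude other equilibria, such as one in which everyone submits noise. We do not know whether the dependence on $b$ is optimal, or whether the loss of $2m_i$ pooled points in (4) can be avoided in very small federations.

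# Appendix

We use three standard inequalities, along with basic sub-Gaussian tail bounds.

- **Pinsker:** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **Ville:** a nonnegative supermartingale starting at $1$ ever exceeds $e^s$ with probability at most $e^{-s}$.
- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1): if $F$ is a function of independent variables, and $F_j$ is any function of all of them except the $j$th, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.

## A Proofs from Section 3 (Accuracy Shaping without Observing Contributions)

### A.1 Code lengths

For $u<u'$, Bayes' rule gives
$$e^{C_u-C_{u'}}=\frac{p(Z_{u+1},\dots,Z_{u'}\mid Z^u,Y)}{p(Z_{u+1},\dots,Z_{u'}\mid Z^u)}.$$
The numerator is at most $\prod_{u<j\le u'}\sup_\theta P_\theta(Z_j)$. Summing over the new points therefore gives
$$\mathbb E\big[e^{-(C_u-C_{u'})}\mid Y,Z^u\big]\le1,\qquad \mathbb E\,e^{C_u-C_{u'}}\le e^{(u'-u)b}. \tag{5}$$
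Write $\delta_t=C_{t-1}-C_t$ and $B=4(b+s)$.

**Lemma A.1.** *There is an event $G$, determined by $(Y,Z^m)$, with $\Pr[G^c]\le1/(2m^4)$, on which $|\delta_t|\le b+s$ for all $t\le m$ and*
$$\sum_{u<t\le u'}\delta_t^2\le B\,(C_u-C_{u'}+2s)\qquad\text{for all }0\le u\le u'\le m. \tag{6}$$
*In particular, $C_{u'}\le C_u+2s$ on $G$.*

*Proof.* By (5) and Markov's inequality, $|\delta_t|>b+s$ has probability at most $2e^{-s}$. For each $u$, the product $\prod_{u<t\le u'}(1+e^{-\delta_t})/2$ is a supermartingale in $u'$, again by (5). Let $G$ be the event that all increments obey the bound and none of these products exceeds $e^s$. By Ville's inequality, $\Pr[G^c]\le3me^{-s}=1/(2m^4)$.

On $G$, taking logarithms gives
$$\sum_{u<t\le u'}\log\cosh(\delta_t/2)\le(C_u-C_{u'})/2+s.$$
Since $\tanh x\ge x/(1+x)$ for $x\ge0$, we have $\log\cosh x\ge x^2/(2+2|x|)$. Thus $\log\cosh(\delta_t/2)\ge\delta_t^2/(8+4|\delta_t|)\ge\delta_t^2/(2B)$, which proves (6). ∎

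**Proof of Lemma 3.1.** Let $d=u'-u$ and $r=\lceil5\log m\rceil\le s$. If $d<r$, then on $G$ and its counterpart for $Z'$ we have $|C'_{u'}-C_u|\le2m(b+s)\le\Gamma(d)$, because $C_0=C'_0$. So assume $d\ge r$.

Let $\zeta=\Pr[G^c\mid\theta,Y]$. By Markov's inequality, $\zeta\le1/(2m^3)$ except with probability $1/m$. Fix such a pair $(\theta,Y)$ and condition on it. The points are now i.i.d., and $C_t$ is a symmetric function of $Z^t$. Put
$$\rho=1-\zeta,\qquad d'=\lfloor d/r\rfloor\ge d/(2r),\qquad K=4Bm/d' .$$
Let $\lambda_0$ be the least number with $\Pr[G,\ C_u\le\lambda_0]\ge1/m$. For $0\le i\le r$, define
$$t_i=u+id',\qquad\lambda_i=\lambda_0+i(K+4s),\qquad E_i=G\cap\{C_{t_i}\le\lambda_i\},\qquad p_i=\Pr[E_i].$$
By Lemma A.1, $E_i\subseteq E_{i+1}$. We show that the odds of $E_i$ grow geometrically.

*Step 1: a variance bound.* Fix $i<r$. Let $\phi$ equal $0$ below $\lambda_i+2s$, equal $1$ above $\lambda_i+2s+K$, and be linear in between. For $t_i\le t\le t_{i+1}$, Lemma A.1 gives $\phi(C_t)=0$ on $E_i$ and $\phi(C_t)=1$ on $G\setminus E_{i+1}$. Hence
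$$p_i(\rho-p_{i+1})\le\operatorname{Var}\phi(C_t)\le m\,\mathbb E\big(\phi(C_t)-\phi(C_{t-1})\big)^2\qquad(t_i<t\le t_{i+1}).$$
The second inequality is Efron–Stein, with $F_j$ obtained by deleting the $j$th point. By symmetry, all $t$ deletions contribute equally. Summing over $t$ gives
$$d'\,p_i(\rho-p_{i+1})\le m\,\mathbb E Q,\qquad Q=\sum_{t_i<t\le t_{i+1}}\big(\phi(C_t)-\phi(C_{t-1})\big)^2 .$$

*Step 2: bounding $Q$.* Outside $G$ we have $Q\le d'$. On $G$, the sum vanishes unless $E_{i+1}\setminus E_i$ occurs. If it does not vanish, let $j$ and $j'$ index its first and last nonzero terms. The increment bound gives
$$C_{j-1}\le\lambda_i+2s+K+(b+s),\qquad C_{j'}\ge\lambda_i+2s-(b+s).$$
Since $\phi$ is $1/K$-Lipschitz, (6) gives $Q\le B(K+2(b+s)+2s)/K^2\le2B/K$. Substituting the value of $K$,
$$p_i(\rho-p_{i+1})\le\tfrac12(p_{i+1}-p_i)+m\zeta. \tag{7}$$

*Step 3: iteration.* Suppose that $\rho-p_r\ge1/m$. Then $p_i(\rho-p_{i+1})\ge m^{-2}\ge2m\zeta$ for every $i<r$. So (7) gives $p_{i+1}-p_i\ge p_i(\rho-p_{i+1})$. The odds $o_i=p_i/(\rho-p_i)$ then satisfy
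$$\frac{o_{i+1}}{o_i}=1+\frac{\rho\,(p_{i+1}-p_i)}{p_i(\rho-p_{i+1})}\ge\frac32 .$$
But $o_0\ge1/m$, $o_r\le m$ and $(3/2)^r>m^2$, a contradiction. Hence $\rho-p_r<1/m$.

It follows that each of the events $\{C_u<\lambda_0\}$ and $\{C_{u'}>\lambda_r+2s\}$ has probability at most $1/m+\zeta$. The variable $C'_{u'}$ has the same conditional law as $C_{u'}$. Also,
$$\lambda_r+2s-\lambda_0\le2rK\le16Br^2m/d\le\Gamma(d).$$
The conditional failure probability is therefore at most $2/m+2\zeta\le3/m$. The excluded pairs $(\theta,Y)$ add at most $1/m$. ∎

### A.2 Information and accuracy

The next lemma is a standard chain-rule argument.

**Lemma A.2.** *Let $S$ be side information, let $R$ be any random variable, and suppose that $I(R;Z_{t+1},\dots,Z_{t+d}\mid Z^t,S)\le J$. For some $j\in(t,t+d]$, every rule $\hat h$ satisfies*
$$\mathbb E f\big(\hat h(Z^t,S,R),Z_j\big)\le a_S(t+d)+\sqrt{J/(2d)}.$$
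*If $(S,R)$ is side information, the right side therefore bounds $a_{(S,R)}(t)$.*

*Proof.* By the chain rule, some $j$ has $I(R;Z_j\mid Z^{j-1},S)\le J/d$. Redraw $R$ from its conditional law given $(Z^{j-1},S)$. By Pinsker's inequality, the expected score changes by at most $\sqrt{J/(2d)}$. After the redraw, $\hat h$ is a randomized rule based on $(Z^{j-1},S)$, so it scores at most $a_S(j-1)$. ∎

**Lemma A.3.** *Let $u\le m$ and $\tau>0$. Suppose that with probability at least $1-\beta$, either $\ell=0$ or $e^{\ell-C_u}\le\tau$. Then there is a message $\tilde W$ with $\Pr[\tilde W\ne W]\le\beta$ and*
$$I(\tilde W;Z^u)\le\mathrm{KL}\big(\mathrm{law}(Z^u,\tilde W)\,\big\|\,\mathrm{law}(Z^u)\otimes\text{pure noise}\big)\le\log(1+\tau).$$

*Proof.* Let $\tilde\ell=\ell$ on the stated event and $\tilde\ell=0$ elsewhere. Build $\tilde W$ from $\tilde\ell$, using the same $\Phi$ and $\xi$. Given $Z^u=z$, its density with respect to pure noise is
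$$F=\Pr[\tilde\ell=0\mid z]+\sum_yF_y(U_y),\qquad F_y(x)=\mathbb E\big[e^{\tilde\ell}\,\mathbf 1\{Y=y,\ \tilde\ell>0,\ x<e^{-\tilde\ell}\}\mid z\big].$$
When $Y=y$ and $\tilde\ell>0$, we have $e^{\tilde\ell}\le\tau/p(y\mid z)$. Thus $0\le F_y\le\tau$.

Under pure noise the tags $U_y$ are independent and $\mathbb EF=1$. So $\operatorname{Var}F\le\tau\sum_y\mathbb EF_y\le\tau$. By Jensen's inequality, the conditional divergence is at most $\log\mathbb EF^2\le\log(1+\tau)$. Now average over $z$. Mutual information is at most the divergence from any product law, which gives the first inequality. ∎

### A.3 Proof of Theorem 3.2

We use $\Gamma(v)\ge\Gamma(w)\ge\Lambda$ and $\sigma\ge9$ throughout.

**(a)** By Lemma 3.1, $C'_{m-4w}\le C_{m-5w}+\Gamma(w)$ except with probability $4/m$. On this event, if the prize is informative, then (3) gives
$$C_{m-5w}>C'_{m-w}+2\Gamma(w)\ge\ell+\Gamma(w)-s-1\ge\ell+s .$$
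Apply Lemma A.3 with $\tau=e^{-s}$. By Pinsker's inequality, the total variation distance is at most $4/m+e^{-s/2}\le5/m$. For $t<m-5w$, both $Z^t$ and the test point $Z_{t+1}$ lie within $Z^{m-5w}$. The accuracy bound follows.

**(b)** Except with probability $4/m$, we have $C'_{m-v}\le C_{m-2v}+\Gamma(v)$, and hence $\ell\le C_{m-2v}+2\Gamma(v)+s+1$. Lemma A.3 gives a message $\tilde W$ with $\Pr[\tilde W\ne W]\le4/m$ and $I(\tilde W;Z^{m-2v})\le3\Gamma(v)$.

Apply Lemma A.2 with $R=\tilde W$, trivial $S$, $t=m-5v$ and $d=3v$. A rule based on $(Z^{m-5v},W)$ has the same expected score on every later point, because $W$ is side information. Therefore
$$a_W(m-5v)\le a(m)+\frac{\sigma}{\sqrt2\,v}+\frac4m\le a(m)+\frac\sigma v .$$

**(c)** Let $Y^*=Y$ if the prize is informative, and $Y^*=\bot$ otherwise. We show that the agent recovers $Y^*$, and then that $Y^*$ is almost as useful as $Y$.

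Two applications of Lemma 3.1 show that, except with probability $8/m$, $C_m$ is at most the minimum in (3). For an informative prize, this gives $U_Y<e^{-\ell}\le e^{-s}p(Y\mid Z^m)$. Given $Y$ and both samples, the tag of every $y\ne Y^*$ is uniform. So the probability that any such $y$ passes the decoder's test is at most $e^{-s}$. Hence
$$\Pr[\mathrm{Dec}(W,Z^m)\ne Y^*]\le9/m. \tag{8}$$

Let $E$ be the event that the prize is not informative, and let $D=C_{m-3w}-C_{m-2w}$. Outside an event $E'$ of probability at most $8/m$, Lemma 3.1 gives
$$C_{m-3w}\le C'_{m-4w}+\Gamma(w),\qquad C'_{m-w}\le C_{m-2w}+\Gamma(w).$$
So $D\le5\Gamma(w)$ on $E\setminus E'$. By (5), $\mathbb E(D-wb)_+\le1$. It follows that
$$\mathbb E[\mathbf 1_ED]\le5\Gamma(w)+8wb/m+1\le5\Gamma(w)+2b+1 .$$

Off $E$, the variable $Y^*$ determines $Y$. On $E$, Bayes' rule gives
$$-\log p(Y\mid Z^t,E)=C_t-\log\Pr[E\mid Y,Z^t]+\log\Pr[E\mid Z^t].$$
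For any $\sigma$-field $\mathcal F$, we have $\mathbb E[-\mathbf 1_E\log\Pr[E\mid\mathcal F]]\in[0,1/e]$, since $-x\log x\in[0,1/e]$ on $[0,1]$. Thus $H(Y\mid Z^t,Y^*)$ is within $1/e$ of $\mathbb E[\mathbf 1_EC_t]$. Subtracting the cases $t=m-3w$ and $t=m-2w$,
$$I\big(Y;Z_{m-3w+1},\dots,Z_{m-2w}\mid Z^{m-3w},Y^*\big)\le\mathbb E[\mathbf 1_ED]+1\le6\Gamma(w).$$
Lemma A.2, with $S=Y^*$ and $R=Y$, now gives $a_Y(m-3w)\le a_{Y^*}(m)+\sqrt3\,\sigma/w$. Combine this with (8) and $9/m\le\sigma/(5w)$. ∎

### A.4 Proof of Theorem 3.3

We first show that the precision of a lock has small entropy:
$$H(\ell\mid Y)\le\Lambda. \tag{9}$$
Let $T$ be the right side of (3) minus $\lceil C_0\rceil$. By (5), $\mathbb E|C'_t-C_0|\le tb+2$. Hence $1+\mathbb E|T|\le\Lambda m+2mb+s+6\le2\Lambda m$. The weights $\frac13(1+|x|)^{-2}$, $x\in\mathbb Z$, sum to at most $1$. So $H(T)\le\log3+2\log(2\Lambda m)$. Given $Y$, the integer $\ell$ is determined by $T$ and one further bit. This gives $H(\ell\mid Y)\le\log(24m^2)+2\log\Lambda\le\Lambda$.

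*Construction.* Let $J=\lfloor m/w\rfloor$. For $j=5,\dots,J$, let $Y_j$ be the first $N((j-5)w)$ points of a common pool. Let $W_j$ be the lock for $Y_j$ with threshold $jw$, with $v=w$, and with a fresh comparison sample. Build $W_j$ for the conditional law of $(\theta,Y_j)$ given the earlier messages $W_{<j}$.

Under this conditioning, the agent's points and the fresh comparison points are still i.i.d. from $P_\theta$ given $(\theta,Y_j)$. So Theorem 3.2 and (9) apply conditionally, and can then be averaged over $W_{<j}$. Send $W=(W_5,\dots,W_J)$. This uses at most $N(m)+m^2/w$ points.

*Lower bound.* Take $j=\lfloor t/w\rfloor$. Theorem 3.2(c) gives
$$a_W(t)\ge a_{Y_j}\big((j-3)w\big)-2\sigma/w\ge A(t-6w)-2\sigma/w .$$

*Upper bound.* Let $j\le J$ be the largest index with $(j-5)w\le t$. By Theorem 3.2(a), adding $W_i$ to $W_{<i}$ for $i>j$ raises the accuracy at $t$ by at most $5/(iw)$. These terms sum to at most $5\log(m)/w\le\sigma/w$.

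For $i\le j$, the message $W_i$ is generated from $Y_i$, its precision $\ell_i$ and independent randomness. Moreover, $Y_i$ is part of $Y_j$. By the chain rule and (9),
$$I(W_{\le j};Z^{t+w}\mid Y_j)\le\sum_{i\le j}H(\ell_i\mid Y_i,W_{<i})\le J\Lambda\le\sigma^2/w .$$
Lemma A.2 gives $a_{W_{\le j}}(t)\le a_{Y_j}(t+w)+\sigma/w\le A(t+w)+\sigma/w$. ∎

## B Proofs from Section 4 (Data Maximization with Unverifiable Data)

### B.1 Proof of Theorem 4.1

Fix $i$ and drop the subscript from $c,g,\Delta,u^*$. Let $A=a(M-2m_i)$, and choose
$$v=\lfloor\Delta/10\rfloor,\qquad m=m_i+5v,\qquad w=\max\Big\{v,\ \Big\lfloor\min\Big\{\frac m5,\frac g{10c}\Big\}\Big\rfloor\Big\}.$$
Condition (4) implies $g>0$ and $\Delta\ge10$, so $v\ge\Delta/20$. We also have $1\le v\le w\le m/5$, $m\le m_i+\Delta/2$ and $3w\le m_i$. With $\sigma=\sigma(m)$, condition (4) gives
$$\sigma\le g\Delta/200,\qquad \sigma/w\le\sigma/v\le g/10 .$$

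The server takes the first $m_j$ submitted points of each $j\ne i$. It uses $m$ of these $M-m_i$ points as the comparison sample, and the rest as the prize. There are enough points, because $g>0$ implies $M-2m_i>m_i+\Delta$. It sends agent $i$ the resulting lock $W$. If another agent submits too few points, or the gathered points have probability zero, it sends pure noise. This mechanism is blind.

Suppose that every other agent $j$ truthfully submits at least $m_j$ points. Whatever agent $i$ submits, her best utility from collecting $t$ points is $U(t)=a_W(t)-ct$. Theorem 3.2(c) gives
$$U(m)\ge a(M-m_i-3w)-2\sigma/w-cm\ge A-2\sigma/w-cm .$$
We claim that $U(t)<U(m)$ for every $t<m_i=m-5v$.

**Case 1 (small shortfall): $c(m-t)\le g/2$.** We have $a(m)\le A-g$. By Theorem 3.2(b),
$$U(m)-U(t)\ge g-2\sigma/w-\sigma/v-g/2\ge g/5>0 .$$

**Case 2 (large shortfall): $c(m-t)>g/2$.** Then $m/5>g/(10c)$, so $w=\max\{v,\lfloor g/(10c)\rfloor\}$. It follows that $t<m-5w$ and $w\ge g/(20c)$. The latter gives $\sigma/w\le c\Delta/10$. By (4) and Theorem 3.2(a),
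$$U(m)\ge u^*+c\Delta/2-2\sigma/w\ge u^*+3\sigma/w>u^*+5/m\ge U(t).$$

Thus every maximizer of $U$ is at least $m_i$. A maximizer exists because $U(t)\le1-ct$. The function $U$ does not depend on how far the others exceed their targets, since their additional points are unused. So we obtain an exact Nash equilibrium when every agent collects a maximizer of her own $U$, submits truthfully and predicts optimally. Her utility is at least $u^*$ because $a_W\ge a$.

**The second mechanism.** For each $t$, choose a map $K_t:\mathcal Z^t\to\mathcal Z^m$ that maximizes the accuracy attainable from $Z^t$ and $\mathrm{Dec}(W,K_t(Z^t))$. There are finitely many maps, so a best one exists. Call the resulting accuracy $\hat a(t)$. On receiving a submission $z$, the server returns only $\mathrm{Dec}(W,K_{|z|}(z))$.

Any misreport replaces $K_t$ by another map, or by a mixture of maps. Truthful submission is therefore optimal for every $t$. The reply is a function of $(W,Z^t)$, so $a(t)\le\hat a(t)\le a_W(t)$. The identity map is available when $t=m$, so $\hat a(m)$ obeys the bound in Theorem 3.2(c). The argument above now applies with $\hat a$ in place of $a_W$.

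Finally, if $t\le\max\{0,m_i-g/(2c)\}$, then $t\le m-5w$. Under pure noise, any key returns something other than $\bot$ with probability at most $e^{-s}$. By Theorem 3.2(a), a key computed from $t$ points does so with probability at most $e^{-s}+5/m\le6/m_i$. ∎

### B.2 Proof of Corollary 4.2

We have $\Delta_i\le m_i$ and $m_i+\Delta_i=\bar m_i-\Delta_i$. The size condition gives
$$a(M-2m_i)-c_i(m_i+\Delta_i)\ge a_\infty-c_i\bar m_i\ge u_i^* .$$
It also gives $g_i\ge\bar g_i/2$, so $\Delta_ig_i\ge200\,\sigma(\bar m_i)$. Since $\sigma$ is increasing, (4) holds. ∎

### B.3 Proof of Theorem 4.4

**The problem.** The hypotheses imply $m\ge24$. Let $\gamma=\sqrt{k/(8m)}\le1/2$, and let $\theta$ be uniform on $\{\pm1\}^k$. A point $(x,y)$ has $x$ uniform on $[k]$ and a label $y\in\{\pm1\}$ with probability $(1+\gamma\theta_xy)/2$. A model $h\in\{\pm1\}^k$ scores $\mathbf 1\{h_x=y\}$. Then $b\le\log2$ and $a_\infty=(1+\gamma)/2$. The *regret* of a model, meaning $a_\infty$ minus its accuracy, is $\gamma$ times its fraction of wrong signs.

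Flipping one sign of $\theta$ changes the law of a point by at most $4\gamma^2/k$ in KL divergence. For $t\le m$ points, the total variation distance is thus at most $1/2$. Each sign is then guessed wrongly with probability at least $1/4$. Therefore
$$\gamma/4\le a_\infty-a(t)\le\gamma/2\qquad(t\le m).$$
Set $c=\gamma/(2m)$. Then
$$m_\infty:=\frac{a_\infty-u^*}c=\min_t\Big(t+\frac{a_\infty-a(t)}c\Big)\in[m/2,\ m].$$
Since $\bar m=\lfloor m_\infty\rfloor$, this proves the claims about $\bar m$ and $\bar g$.

Fix any mechanism and any strategies of the other agents. Consider a best response that collects $t$ points and has expected regret $R$. Its utility is at least $u^*$, so
$$t\le m_\infty-R/c. \tag{10}$$
It suffices to show that $m_\infty-t\gtrsim m/\sqrt{k\log m}$. This is immediate if $t\le m/4$, so assume $m/4<t\le m$.

**A forgery.** The agent can instead collect $t-1$ points, draw one more from her posterior predictive distribution, and insert it at a uniformly random position. She then follows her original strategy on the resulting sample. Given $\theta$, this sample has density
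$$L=\frac1t\sum_{j=1}^t\frac{p(z_j\mid z_{-j})}{P_\theta(z_j)}\le3$$
with respect to $P_\theta^{\otimes t}$. We bound the upper tail of $L$ under genuine sampling.

By the Chernoff bound, every input occurs at most $2m/k$ times, except with probability $ke^{-m/(3k)}\le m^{-2}$. Condition on such inputs and on $\theta$. Write $t(L-1)=\sum_x\xi_x$, grouping the terms by input. The $\xi_x$ are independent.

Fix $x$. Let $y_1,\dots,y_\nu$ be its labels multiplied by $\theta_x$, which are independent with mean $\gamma$, and let $S$ be their sum. With $\alpha=\operatorname{artanh}\gamma\le2\gamma$ and $\mu_j=\tanh(\alpha(S-y_j))$,
$$\xi_x=\sum_j\Big(\frac{1+\gamma\mu_jy_j}{1+\gamma y_j}-1\Big)=\frac{\gamma}{1-\gamma^2}\sum_j(\mu_j-1)(y_j-\gamma).$$
This has mean zero, because $\mu_j$ does not depend on $y_j$. Each $\mu_j$ is within $2\gamma$ of $\tanh(\alpha S)$, so
$$|\xi_x|\le3\gamma\,|S-\nu\gamma|+4\nu\gamma^2 .$$
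Here $\nu\gamma^2\le1/4$. By Hoeffding's inequality, $\xi_x$ is sub-Gaussian with an absolute constant. Hence, for an absolute constant $C$, the sum $\sum_x\xi_x$ exceeds $C\sqrt{k\log m}$ with probability at most $m^{-2}$. With $\varepsilon=4C\sqrt{k\log m}/m$, we obtain
$$\Pr[L>1+\varepsilon]\le2m^{-2}.$$

**The incentive constraint.** Given $\theta$, the other agents' submissions and the server's randomness are independent of this agent's sample. Her expected regret, given $\theta$ and the sample she uses, is therefore the same function whether that sample is real or forged. This function takes values in $[0,\gamma]$. So the forger's expected regret is at most $(1+\varepsilon)R+6\gamma/m^2$.

Forging saves $c$ and cannot be profitable. Hence
$$c\le\varepsilon R+6\gamma/m^2\le\varepsilon R+c/2 .$$
Thus $R/c\ge1/(2\varepsilon)$, and (10) gives $m_\infty-t\ge m/(8C\sqrt{k\log m})$. Since $m_\infty<\bar m+1$ and $m/\sqrt k\asymp\sqrt{\bar m}/\bar g$, the theorem follows. Nothing in the argument changes if the server's messages also depend on $\theta$. ∎
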